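# A short proof of data-dependent margin bounds for classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antos, Kégl, Linder, and Lugosi (2002) bounded the probability of error of a classifier by its margin error plus a term involving the fat-shattering dimension of the training sample. We give a short, self-contained proof of both of their main inequalities. It consists of expanding one product over subsamples, applying a weighted form of Sauer's lemma, which we prove by a brief induction, and using Markov's inequality. No cover of the class is constructed, no second sample is drawn, and no concentration inequality for the dimension is needed. The resulting bound is also stronger: it has one logarithmic factor instead of two, and it measures the dimension at scale $\gamma/2$ instead of $\gamma/8$.

**Keywords:** classification, margins, empirical fat-shattering dimension, Sauer's lemma

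## 1. Introduction

Margin bounds estimate the probability of error of a classifier from the number of training points that it fails to classify with confidence. Their classical form involves the worst-case fat-shattering dimension of the class (see Anthony and Bartlett, 1999). Antos, Kégl, Linder, and Lugosi (2002) showed that the dimension observed on the training points can be used instead. The aim of this paper is to derive their result from one elementary counting inequality.

Let $(X,Y)$ be a random pair in $\mathcal X\times\{0,1\}$, and let $Z_i=(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, be independent copies of it. Fix a nonempty class $\mathcal F$ of measurable functions $\mathcal X\to\mathbb R$. A function $f$ predicts the label $1$ at $x$ if $f(x)\ge 1/2$, and the label $0$ otherwise. Write $L(f)$ for the probability that it misclassifies $(X,Y)$. For $\gamma>0$, put

$$
\operatorname{margin}(f(x),y)=(2y-1)\Big(f(x)-\frac12\Big),
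\qquad
\widehat L_n^\gamma(f)=\frac1n\sum_{i=1}^n I_{\{\operatorname{margin}(f(X_i),Y_i)<\gamma\}} .
$$

A misclassified point has margin at most $0$.

The original proof has four stages, each resting on an outside result. It introduces a second sample, using a lower bound on binomial tails. It compares the dimensions of the single and double samples, using the concentration inequality of Boucheron, Lugosi, and Massart (2000). It replaces the class by a finite cover, using the covering theorem that originates with Alon et al. (1997). Finally, it applies random signs and Hoeffding's inequality to each member of the cover.

We know of no other published proof of these inequalities, but there are alternatives for the individual stages. Portier (2026) symmetrizes relative deviations through Jensen's inequality. For binary classes, Shawe-Taylor et al. (1998) handle the empirical VC dimension by permuting a double sample. Aiyer et al. (2026) obtain covers at the optimal scale using partial concept classes (Alon et al., 2021). Substituting such arguments still leaves all four stages. Among related results, Cortes, Mohri, and Suresh (2021) give relative margin bounds in terms of covering numbers and Rademacher complexities. Alon et al. (2026) and Zou (2026) use covers and chaining to obtain additive rates without logarithms, for uniform convergence and for learning partial concepts respectively. Their bounds are stated with worst-case dimensions and unspecified constants.

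The proof below replaces the four stages by a single count. For each subsample, we count the ways of splitting it into points that some $f$ classifies with margin at least $\gamma$ and points that the same $f$ misclassifies. No intermediate margins occur in such a split, so we are counting ordinary sets and need no cover. Each split is weighted according to the dimension of its well-classified part, so the empirical dimension appears directly.

Several ingredients have precedents. The closest argument we know is that of Hanneke and Kontorovich (2026) for the hard-margin support vector machine. They express a moment of its error through the number of held-out sets that are entirely misclassified, and they bound this number geometrically. Zhivotovskiy (2017) uses a moment method for compression schemes. Treating intermediate function values as undefined goes back at least to Bartlett and Long (1998), and Impagliazzo and Kabanets (2010) prove tail bounds by averaging over random subsets. The product we expand is the wealth of a constant bet (see Waudby-Smith and Ramdas, 2024), and our treatment of its parameter is familiar from universal portfolios (Cover and Ordentlich, 1996). What we believe to be new is the bound on this product, uniform over $\mathcal F$ and in terms of the empirical dimension, given in Steps 1 and 2 below.

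Section 2 states the bounds and Section 3 the counting lemma. All proofs are collected in Section 4, and none of them relies on the works cited above.

## 2. Bounding by the dimension of the sample

A finite sequence $(x_i)_{i\in S}$ is *$\gamma$-shattered* by $\mathcal F$ if there are real thresholds $(r_i)_{i\in S}$ such that, for every $b\in\{0,1\}^S$, some $f\in\mathcal F$ satisfies

$$
(2b_i-1)(f(x_i)-r_i)\ge\gamma\qquad\text{for all } i\in S .
$$

For $A\subseteq[n]$, let $\mathrm{fat}_{\mathcal F,X_A}(\gamma)$ be the greatest length of a $\gamma$-shattered subsequence of $X_A=(X_i)_{i\in A}$. We write $X_1^n$ for $X_{[n]}$.

As is implicit in Antos et al. (2002), these dimensions, and events defined by the existence of a function in $\mathcal F$, are taken to be measurable. This is automatic when $\mathcal F$ is countable.

The two results to be proved are the following. When $d=0$, their right-hand sides are read as infinite. The proof also allows reading $d$ as $1$ inside the logarithm in that case.

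**Theorem 1** (Antos et al., 2002, Theorem 1) *Fix $\gamma>0$ and $0<\delta<1$, and let $d=\mathrm{fat}_{\mathcal F,X_1^n}(\gamma/8)$. With probability greater than $1-\delta$, simultaneously for all $f\in\mathcal F$,*

$$
L(f)\le \widehat L_n^\gamma(f)+\sqrt{\frac1n\Big(9d+12.5\ln\frac8\delta\Big)\ln\Big(\frac{32en}{d}\Big)\ln(128n)} .
$$

**Theorem 2** (Antos et al., 2002, Theorem 2) *In the same setting, with probability greater than $1-\delta$, simultaneously for all $f\in\mathcal F$,*

$$
L(f)\le\inf_{\alpha>0}\left[(1+\alpha)\widehat L_n^\gamma(f)+\frac{1+\alpha}{n\alpha}\Big(18d+25\ln\frac8\delta\Big)\ln\Big(\frac{32en}{d}\Big)\ln(128n)\right].
$$

Both follow in a few lines from one sharper inequality.

**Theorem 3** *Fix $\gamma>0$ and $0<\delta<1$, and let*

$$
s=\mathrm{fat}_{\mathcal F,X_1^n}(\gamma/2),\qquad \epsilon=\frac4n\Big(s\ln n+\ln\frac{6n}{\delta}\Big).
$$

*With probability greater than $1-\delta$, simultaneously for all $f\in\mathcal F$,*

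$$
L(f)\le \widehat L_n^\gamma(f)+\sqrt{\epsilon\,L(f)} . \tag{1}
$$

**Remark.** The deduction in Section 4 shows that Theorems 1 and 2 hold on the same event, and that each of the constants $9$, $12.5$, $18$, and $25$ can be replaced by $1$.

## 3. Counting by shattered subsets

A family $\mathcal A$ of subsets of a finite set $T$ *shatters* $S\subseteq T$ if every subset of $S$ has the form $A\cap S$ with $A\in\mathcal A$. For $A\in\mathcal A$, define

$$
v_{\mathcal A}(A)=\max\{|S| : S\subseteq A \text{ and } \mathcal A \text{ shatters } S\}.
$$

**Lemma 4** *For every family $\mathcal A$ of subsets of a finite set $T$ and every $0<t\le1$,*

$$
\sum_{A\in\mathcal A}t^{\,v_{\mathcal A}(A)}\le(1+t)^{|T|}.
$$

**Remark.** This is a weighted form of the lemma of Sauer (1972) and Shelah (1972), and our proof is the usual induction. It can also be read off the shifting arguments of Alon (1983) and Frankl (1983). The feature we use is that the shattered set lies *inside* $A$. In the application, $A$ indexes the points on which we condition, so the dimension is only ever measured on observed points.

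## 4. Proofs

We bound the deviations of all functions in $\mathcal F$ by one random variable $W$ and show that $W$ has a small mean. For $T\subseteq[n]$, let $\mathcal A_T$ be the random family of those $A\subseteq T$ for which some $f\in\mathcal F$

- has margin at least $\gamma$ at $Z_i$ for every $i\in A$, and
- misclassifies $Z_i$ for every $i\in T\setminus A$.

Write $Z_A=(Z_i)_{i\in A}$ and $s(A)=\mathrm{fat}_{\mathcal F,X_A}(\gamma/2)$, and define

$$
W=\sum_{T\subseteq[n]}\binom{n}{|T|}^{-1}\sum_{A\subseteq T}n^{-s(A)}\,\mathbf P\{A\in\mathcal A_T\mid Z_A\}.
$$

The conditional probability is obtained by fixing $Z_A$ and integrating over $Z_{T\setminus A}$, so it is defined for every value of $Z_A$.

When a function $f$ is under discussion, we abbreviate $L=L(f)$, $\widehat L=\widehat L_n^\gamma(f)$, and $\ell_i=I_{\{\operatorname{margin}(f(X_i),Y_i)<\gamma\}}$. We use the convention $0^0=1$.

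### Proof of Theorem 3

**Step 1** *For every realization of the data, every $f\in\mathcal F$, and every $\theta\in[0,1]$,*

$$
\prod_{i=1}^n\big(1+\theta(L-\ell_i)\big)\le n^{s}\,W .
$$

**Proof.** Write the $i$th factor as $(1-\theta)+\theta(1-\ell_i)+\theta L$ and multiply out. The product equals

$$
\sum_{T\subseteq[n]}\theta^{|T|}(1-\theta)^{n-|T|}\sum_{A\subseteq T}L^{|T\setminus A|}\prod_{i\in A}(1-\ell_i). \tag{2}
$$

By the binomial theorem, $\theta^{|T|}(1-\theta)^{n-|T|}\le\binom n{|T|}^{-1}$. Moreover,

$$
L^{|T\setminus A|}\prod_{i\in A}(1-\ell_i)\le \mathbf P\{A\in\mathcal A_T\mid Z_A\}. \tag{3}
$$

To see this, fix $f$ and the value of $Z_A$. The left side vanishes unless $f$ has margin at least $\gamma$ throughout $Z_A$. If it does, then $A\in\mathcal A_T$ for every value of $Z_{T\setminus A}$ that $f$ misclassifies entirely, and these values have probability $L^{|T\setminus A|}$. Thus (3) holds for all $f$ and all $Z_A$, with no exceptional set.

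Insert both estimates in (2), and use $1\le n^{s}n^{-s(A)}$, which holds because $s(A)\le s$.

**Step 2** *The mean of $W$ is less than $6n$.*

**Proof.** We first check that

$$
s(A)\ge v_{\mathcal A_T}(A)\qquad\text{for all }A\in\mathcal A_T . \tag{4}
$$

Suppose $\mathcal A_T$ shatters $S\subseteq A$, and set $r_i=1/2+(2Y_i-1)\gamma/2$. Given $b\in\{0,1\}^S$, some member of $\mathcal A_T$ meets $S$ exactly in $\{i\in S:b_i=Y_i\}$. The corresponding $f$ has margin at least $\gamma$ at these indices and at most $0$ on the rest of $S$. Since

$$
(2Y_i-1)(f(X_i)-r_i)=\operatorname{margin}(f(X_i),Y_i)-\gamma/2,
$$

we get $(2b_i-1)(f(X_i)-r_i)\ge\gamma/2$ for all $i\in S$. Hence $X_S$ is $\gamma/2$-shattered, which proves (4).

The number $s(A)$ depends only on $Z_A$, so taking expectations removes the conditioning in $W$. By (4) and Lemma 4 with $t=1/n$,

$$
\mathbf EW=\sum_{T\subseteq[n]}\binom n{|T|}^{-1}\mathbf E\sum_{A\in\mathcal A_T}n^{-s(A)}
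\le\sum_{k=0}^n\Big(1+\frac1n\Big)^k\le e(n+1)<6n .
$$

**Step 3** *If $L>\widehat L$, then $\theta=(L-\widehat L)/(2L)$ lies in $(0,1/2]$ and satisfies*

$$
\ln\prod_{i=1}^n\big(1+\theta(L-\ell_i)\big)\ge\frac{n(L-\widehat L)^2}{4L}.
$$

**Proof.** The range of $\theta$ follows from $0\le\widehat L<L$. For $u\ge-1/2$ we have $\ln(1+u)\ge u-u^2$, since the difference vanishes at $0$ and has derivative $u(1+2u)/(1+u)$. Also,

$$
\frac1n\sum_{i=1}^n(L-\ell_i)^2=(1-\widehat L)L^2+\widehat L(1-L)^2\le L^2+L(1-L)=L .
$$

The logarithm of the product is therefore at least $n\theta(L-\widehat L)-n\theta^2L=n(L-\widehat L)^2/(4L)$.

We now combine the steps. By Step 2 and Markov's inequality, $W<6n/\delta$ with probability greater than $1-\delta$. On this event, Steps 1 and 3 show that every $f$ with $L>\widehat L$ satisfies

$$
\frac{n(L-\widehat L)^2}{4L}\le s\ln n+\ln\frac{6n}\delta ,
$$

which is (1). If $L\le\widehat L$, then (1) is immediate. $\square$

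### Proof of Theorems 1 and 2

A $\gamma/2$-shattered sequence is also $\gamma/8$-shattered, so $s\le d$. Since $d\le n$, we have $\ln(32en/d)\ge\ln(32e)>4$. Both $\ln(8/\delta)$ and $\ln(128n)$ exceed $2$, so their product exceeds their sum, which in turn exceeds $\ln(6n/\delta)$. Consequently,

$$
\epsilon\le\frac1n\Big(d+\ln\frac8\delta\Big)\ln\Big(\frac{32en}d\Big)\ln(128n). \tag{5}
$$

Work on the event of Theorem 3. Theorem 1 follows from (1), (5), and $L\le1$.

For Theorem 2, by (5) it suffices to show that $L\le(1+\alpha)\widehat L+\frac{1+\alpha}{\alpha}\epsilon$ for every $\alpha>0$. This is clear if $L\le(1+\alpha)\widehat L$. Otherwise $0<L<\frac{1+\alpha}\alpha(L-\widehat L)$, and (1) gives

$$
L-\widehat L\le\frac{\epsilon L}{L-\widehat L}\le\frac{1+\alpha}{\alpha}\,\epsilon . \qquad\square
$$

### Proof of Lemma 4

We use induction on $|T|$. If $T$ is empty, the sum is $0$ or $1$. Otherwise, pick $j\in T$ and form two families of subsets of $T\setminus\{j\}$:

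$$
\mathcal B=\{A\setminus\{j\}:A\in\mathcal A\},\qquad
\mathcal C=\{C\in\mathcal A: j\notin C,\ C\cup\{j\}\in\mathcal A\}.
$$

If $\mathcal C$ shatters $S$, then $\mathcal A$ shatters $S\cup\{j\}$. Hence $v_{\mathcal A}(C\cup\{j\})\ge v_{\mathcal C}(C)+1$ for every $C\in\mathcal C$.

On the members of $\mathcal A$ that are not of the form $C\cup\{j\}$ with $C\in\mathcal C$, the map $A\mapsto A\setminus\{j\}$ is one-to-one into $\mathcal B$. Every set shattered by $\mathcal B$ is shattered by $\mathcal A$, so $v_{\mathcal A}(A)\ge v_{\mathcal B}(A\setminus\{j\})$.

Since $t\le1$, the induction hypothesis yields

$$
\sum_{A\in\mathcal A}t^{\,v_{\mathcal A}(A)}
\le t\sum_{C\in\mathcal C}t^{\,v_{\mathcal C}(C)}+\sum_{B\in\mathcal B}t^{\,v_{\mathcal B}(B)}
\le(t+1)(1+t)^{|T|-1}. \qquad\square
$$
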